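\documentclass[preprint,11pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}

\begin{document}
\begin{frontmatter}

\title{The Price of Planning in the Canonical Domain:\\ a Gehring--Hayman Theorem for Interchangeable Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Conformal planners map a planar workspace onto a circular domain $D$, route the robots there without reference to the map, and carry the paths back. We determine how much total length this costs for $N$ interchangeable point robots. From $D$ and the positions of the starts and goals in $D$ alone, we construct $N$ disjoint paths whose total length is at most $C_D\exp(C\sqrt{\log N})$ times the optimum in every conformal image of $D$ at once. Here $C$ is absolute and $C_D$ depends only on $D$. If the image is polygonal with $\nu$ vertices, $N$ can be replaced by $\min\{N,\nu\}$, so in a fixed polygonal workspace the loss is bounded for teams of any size. The rate is sharp up to the constants: in $N$ for every $D$, and jointly in $N$ and $\nu$ when $D$ is a disk. The paths can be realized as $N$ of the branches of a compensated root locus.
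\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Many planners for cluttered planar environments work in two domains. The workspace is mapped onto a model with round boundaries, the motion is designed in the model, and the result is mapped back \cite{RK,FanLiu,NCS}. Frascarelli, Pallottino and Landi \cite{FPL} use this scheme for $N$ interchangeable robots. After a conformal map, their Generalized Root Locus (GRL) produces both the assignment and $N$ disjoint paths from the data in the circular domain. They certify safety and convergence, and leave path length open. Since a conformal map can stretch one region and compress another by arbitrarily large factors, a question arises for the whole approach: can a plan chosen in the canonical domain alone be short in the workspace?

For one robot in a simply connected workspace, the answer is the theorem of Gehring and Hayman \cite{GH}: the hyperbolic geodesic is within an absolute factor of the shortest path in every conformal image of the disk. This is the curve followed by planners based on the Green function \cite{CGH}. The theorem has been extended to conformal densities and to uniform metric spaces \cite{BKR,KL}, for one curve with prescribed ends. For a team, these results control the paths once the assignment is known. They do not provide the assignment, and the best one changes with the workspace.

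This paper gives the corresponding theorem for teams, with its sharp rate:
\begin{itemize}[leftmargin=*,itemsep=2pt,topsep=3pt]
\item \emph{One plan for all workspaces} (Theorem~\ref{thm:main}). An explicit plan for point robots in a circular domain $D$ is within a factor $C_D\exp(C\sqrt{\log\min\{N,\nu\}})$ of optimal in every conformal image of $D$. Here $\nu$ is the number of vertices of the image, and $\nu=\infty$ if the image is not polygonal. Obstacles are allowed, and the dependence of the constant on $D$ cannot be removed.
\item \emph{A matching lower bound} (Theorem~\ref{thm:lower}). For every $D$, any planner that sees only the data in $D$ loses a factor $c\exp(c\sqrt{\log N})$ on some instance. For the disk, it loses $c\exp(c\sqrt{\log\min\{N,\nu\}})$ already on polygons with at most $\nu$ vertices.
\item \emph{Root-locus realization} (Proposition~\ref{prop:locus}). With a polynomial compensator, the paths become branches of a root locus, and the gain serves as a common clock. Other branches may then meet the boundary. Some such relaxation is needed: the admissible loci of \cite{FPL} can lose a factor of order $\sqrt N$ in a fixed L-shaped room (Example~\ref{ex:corner}).
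\end{itemize}
A planner that uses the metric of the workspace can of course find the optimum from shortest paths and an assignment problem. The results above measure how much of that optimum is determined by the conformal data.

Several ingredients are classical. The dyadic martingale attached to $\log|g'|$ is Makarov's \cite{Makarov}. Our rule for choosing levels is a stopping-time construction related to Gagliardo's trace extension \cite{Gagliardo} and to Lerner's decomposition by medians \cite{Lerner}. The lower bound builds on the compression of boundary sets by conformal maps, which goes back to Lavrentiev, and on its usual realization by lacunary series; see \cite{Pommerenke}.

\section{Problem formulation and Whitney boxes}\label{sec:problem}

\subsection{Workspaces over a canonical domain}

Let $D$ be the open unit disk with finitely many (possibly no) disjoint closed subdisks of positive radius removed. Let $\G(D)$ be the set of injective holomorphic maps $g:D\to\mathbb C$. Each $g$ defines a workspace $g(D)$. We call it \emph{polygonal} if it is bounded and its boundary consists of pairwise disjoint simple closed polygons. In that case $\nu(g)$ is the total number of vertices; otherwise $\nu(g)=\infty$. By Koebe's uniformization theorem, every polygonal workspace is $g(D)$ for some $D$ and $g$.

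The \emph{terminals} are $2N$ distinct points of $D$: starts $p_1,\dots,p_N$ and goals $\zeta_1,\dots,\zeta_N$. A \emph{plan} $\Gamma$ consists of rectifiable paths $\gamma_i$ in $D$ from $p_i$ to $\zeta_{\sigma(i)}$, for some permutation $\sigma$. Its length in the workspace and the optimal length are
\[
L_g(\Gamma):=\sum_{i=1}^N\int_{\gamma_i}|g'(z)|\,|dz|,\qquad \OPT_g:=\inf_\Gamma L_g(\Gamma).
\]
Paths are allowed to meet in the infimum.

Throughout, $j$ is the imaginary unit and $c,C$ are positive absolute constants. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and a subscript $D$ allows dependence on $D$. Koebe's distortion and one-quarter theorems \cite[Ch.~1]{Pommerenke} are used freely.

\begin{remark}[Small modifications]\label{rem:small}
On a compact subset of $D$, $\log|g'|$ is Lipschitz with a constant independent of $g$. In particular, for fixed terminals, $\OPT_g/|g'(p_1)|$ is bounded below independently of $g$. Hence the following operations, if small enough, change lengths by an arbitrarily small multiple of $\OPT_g$ for all $g$ at once: moving the terminals, perturbing a given plan in the piecewise $C^1$ sense, and adding short arcs near it.
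\end{remark}

\subsection{Collars, boxes and chains}

Near a boundary circle with center $o$ and radius $r$ we use the coordinate $\xi=x+jy$ given by
\[
z=o+r\exp(\pm2\pi j\xi/\ell),\qquad x\in\mathbb R/\ell\mathbb Z,
\]
with the sign $+$ for the outer circle and $-$ for the others. The integer $\ell=\ell(D)\ge20$ is so large that the regions $0<y\le10$ are pairwise disjoint subsets of $D$. The regions $0<y<2$ are the \emph{collars}. The rest of $D$ is the compact \emph{core} $K$, which is bounded by disjoint circles. Lengths in a collar are measured in the coordinate $\xi$.

Write $G(\xi)=g(z)$ and $w=|G'|$. For $y\le5$, $G$ is injective on the disk of radius $y$ about $\xi$, so
\begin{equation}\label{eq:koebe}
|\nabla\log w|=|G''/G'|\le4/y .
\end{equation}

An \emph{interval} is a dyadic interval $I\subset\mathbb R/\ell\mathbb Z$ of length $|I|\le1$, in one of the collars. It is \emph{top} if $|I|=1$; otherwise $\hat I$ is its parent. Two intervals of equal length with a common endpoint are \emph{neighbours}. The squares $Q_I:=I\times[|I|,2|I|]$, called \emph{boxes}, tile the collars. Let $w_I$ be the value of $w$ at the center of $Q_I$, and put
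\[
W_I:=|I|\,w_I,\qquad w_K:=\max_K|g'| .
\]
By \eqref{eq:koebe}, $w\asymp w_I$ on $Q_I$ and on the adjacent boxes. Also $|g'|\asymp_Dw_K$ on $K$, and $W_I\asymp_Dw_K$ for top intervals.

A \emph{chain} is a finite integer combination of oriented arcs, each of which is a segment in a collar coordinate, or a segment or circular arc in $K$. A \emph{step function} $v$ is integer valued and constant on the cells of a finite polygonal partition. The chain $\partial v$ is the sum of the oriented cell boundaries, weighted by the values of $v$. Its length is the total variation of $v$. We use three standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=2pt,topsep=3pt]
\item A chain with no boundary in the interior of a box equals $\partial v$ there, for a step function $v$ that is unique up to an additive integer.
\item If $m$ is a median of a step function $\psi$ on a box $Q$, then $\int_{\partial Q}|\psi-m|$ is at most $C$ times the variation of $\psi$ in the interior of $Q$. This combines the trace and Poincar\'e inequalities \cite[Ch.~5]{EG}.
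\item A chain splits, without cancellation, into closed curves and paths from the negative to the positive points of its boundary (flow decomposition). In particular, a chain with boundary $\sum_i([\zeta_i]-[p_i])$ contains a plan that is no longer than the chain for any $g$.
\end{enumerate}

\section{Standard paths and conformal distortion}\label{sec:prelim}

We first put the single-robot theorem in a form adapted to the boxes. The length--area argument is the classical one, and is included to cover domains with obstacles.

\begin{lemma}\label{lem:cross}
Let $0<t\le1$, and let $\gamma$ join the two half-circles of $\{t\le|\xi-x|\le2t,\ y>0\}$ within this set. Then $t\,w(x+jt)\lesssim L_g(\gamma)$.
\end{lemma}
\begin{proof}
Normalize so that $x=0$, $t=1$ and $w(j)=1$, and put $\epsilon=L_g(\gamma)$. There is an absolute $c_0>0$ such that, for $1\le r\le2$, we have $w\ge c_0$ on $B(jr,\frac12)$ and $G(B(jr,\frac14))\supset B(G(jr),c_0)$. If $\gamma$ meets some $B(jr,\frac14)$, it also leaves $B(jr,\frac12)$, and $\epsilon\ge c_0/4$.

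Otherwise fix $z_0\in G(\gamma)$. By injectivity, $|G(jr)-z_0|\ge c_0$ for all $r$. We may assume $\epsilon<c_0$. Every half-circle $|\xi|=r$ meets $\gamma$, so its image crosses the ring $\epsilon<|z-z_0|<c_0$. Let $\varrho=w/|G-z_0|$ on the preimage of the ring and $\varrho=0$ elsewhere, and let $\Lambda=\log(c_0/\epsilon)$. Then $\Lambda\le\int_{|\xi|=r}\varrho$. The Cauchy--Schwarz inequality and integration in $r$ give $\Lambda^2\le2\pi\iint\varrho^2\le4\pi^2\Lambda$. Hence $\epsilon\gtrsim1$.
\end{proof}

The \emph{core path} between two points of $K$ is the segment joining them, with each chord of a hole of $K$ replaced by the shorter circular arc. Its length is at most $\pi/2$ times their distance.

The \emph{standard path} $\gamma_{ab}$ from $a$ to $b$ is defined as follows. Suppose that $a$ and $b$ lie in the same collar and
\[
Y:=\max\{y_a,\,y_b,\,|x_a-x_b|\}<2,
\]
where $|x_a-x_b|$ is the distance in $\mathbb R/\ell\mathbb Z$. Then $\gamma_{ab}$ rises vertically to height $Y$, runs horizontally, and descends to $b$. In all other cases, each endpoint lying in a collar is joined vertically to $K$, and the two resulting points of $K$ are joined by their core path. The Euclidean length of $\gamma_{ab}$ is always $\lesssim_D|a-b|$.

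\begin{lemma}\label{lem:GH}
For every $g\in\G(D)$ and every path $\gamma$ in $D$ from $a$ to $b$, $L_g(\gamma_{ab})\lesssim_DL_g(\gamma)$.
\end{lemma}
\begin{proof}
Let $\delta$ be the distance to $\partial D$, and let $\eta=\eta(D)$ be small. If $|a-b|\le\eta\delta(a)$, then $\gamma_{ab}$ lies in $B(a,\delta(a)/2)$, where $|g'|\asymp|g'(a)|$. Since $\gamma$ has length at least $|a-b|$ in that disk, the claim follows. The case $|a-b|\le\eta\delta(b)$ is symmetric.

In the remaining case $\delta(a)|g'(a)|\lesssim_DL_g(\gamma)$. If $a\in K$, this bounds $w_K$ and hence the core path. If $a$ lies in a collar, let $Y\le2$ be the height reached by its vertical leg. We claim that
\[
\sum_{s\ge0,\ t=2^sy_a\le Y}t\,w(x_a+jt)\lesssim_DL_g(\gamma).
\]
The first term has just been bounded. If there are others, then $Y>y_a$, and $b$ lies outside the half-disk $|\xi-x_a|<Y$. So $\gamma$ crosses every half-annulus $t<|\xi-x_a|<2t$ with $t=2^sy_a\le Y/2$. These half-annuli are disjoint, and Lemma~\ref{lem:cross} bounds the sum of the corresponding terms. The last term is comparable to the preceding one, which proves the claim.

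By \eqref{eq:koebe}, the sum controls the vertical leg and also $Yw(x_a+jY)$. The latter controls the horizontal leg or the core path. The vertical leg at $b$ is treated in the same way.
\end{proof}

The next lemma is the source of the rate. Call an interval $J$ \emph{rough} if $w(x+j|J|)>\frac32w(x+2j|J|)$ at one of its endpoints $x$. Given $n\ge1$ and $x\in I$, let $\mathcal D_n(I,x)$ be the set of the $n+1$ intervals $J$ with $x\in J\subset I$ and $|J|\ge2^{-n}|I|$. Dyadic points $x$ are ignored.

\begin{lemma}\label{lem:dist}
Let $n_*=\min\{n,\log_2\nu(g)\}$. For all $x\in I$ outside a set of measure $|I|/16$, every $J\in\mathcal D_n(I,x)$ satisfies $w_I\le e^{C\sqrt{n_*}}w_J$, and at most $Cn_*$ of these intervals are rough.
\end{lemma}
\begin{proof}
Put $\nu=\nu(g)$, $n'=\min\{n,\lceil\log_2\nu\rceil+14\}\lesssim n_*$ and $y_0=2^{-n'}|I|$. For $J\subset I$ with $|J|\ge y_0$, let $h_J(y)$ be the mean of $\log w(\cdot+jy)$ over $J$. Since $\log w$ is harmonic, integrating its second $x$-derivative over $J$ and using \eqref{eq:koebe} gives $|h_J''(y)|\le8/(|J|y)$. Also $|h_J'(|J|)|\le4/|J|$. Two integrations give $|h_J(y_0)-h_J(|J|)|\le12$, and therefore
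\[
|h_J(y_0)-\log w_J|\le C .
\]
The numbers $h_J(y_0)$ are the dyadic means of one function. They thus form a martingale with $n'$ steps and bounded increments. By Kolmogorov's maximal inequality, outside a set of measure $|I|/32$ we have $|\log w_J-\log w_I|\le C\sqrt{n'}$ for all $J\in\mathcal D_{n'}(I,x)$. If $n'=n$, this proves the lemma.

If $n'<n$, the workspace is polygonal. Discard also the points within $\rho=|I|/(64\nu)$ of the preimage of a vertex; they have measure at most $|I|/32$. For a remaining $x$, Schwarz reflection extends $G''/G'$ holomorphically to the closed disk $|\xi-x|\le\rho$, with the bound $4/|y|$. On the boundary of this disk, $|(\xi-x)^2-\rho^2|=2\rho|y|$. The maximum principle for $((\xi-x)^2-\rho^2)G''/G'$ gives $|G''/G'|\le11/\rho$ on $B(x,\rho/2)$.

All boxes $Q_J$ with $x\in J$ and $|J|\le y_0$ lie in $B(x,3y_0)\subset B(x,\rho/2)$. There $\log w$ oscillates by at most $66y_0/\rho<\log\frac32$. So none of these intervals is rough, and their weights $w_J$ are comparable to one another.
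\end{proof}

\section{One plan for all workspaces}\label{sec:main}

\subsection{Construction}\label{subsec:construction}

The plan is described by an integer stream function, which is optimized in each box separately. The additive constants of the boxes are then chosen by a rule with hysteresis. The map $g$ is never used.

By Remark~\ref{rem:small} we may assume that no terminal lies on the boundary of a box, and that no difference $|x_a-x_b|$ between terminals of one collar is a power of $2$. Let $V$ be the chain of vertical segments that join the terminals in the collars to $K$, oriented away from starts and towards goals.

\paragraph{Local solutions} In each box $Q_I$, join every terminal by a segment either to $\partial Q_I$ or to one terminal of the opposite kind in $Q_I$, using each terminal once. Let $S_I$ be a shortest such system, oriented away from starts and towards goals. By (F1),
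\[
S_I=V+\partial v_I\quad\text{in the interior of }Q_I
\]
for a step function $v_I$. For top $I$, normalize $v_I$ to vanish on some cell. For every other $J$, proceeding downwards, normalize $v_J$ so that $0$ is a median of $v_J-v_{\hat J}$ on the common side of $Q_J$ and $Q_{\hat J}$.

\paragraph{Boundary function} Call $J$ \emph{empty} if $J\times(0,2|J|]$ contains no terminal. Then $v_J$ is constant, and all descendants of $J$ inherit the same constant. Define $A$ on $J$ to be that constant. All short intervals are empty, so $A$ is a step function on each boundary circle.

\paragraph{Levels} An integer $t$ is \emph{balanced} for $I$ if each of the sets $\{A\ge t\}$ and $\{A\le t\}$ fills at least a quarter of $I$. The balanced integers are consecutive, and they include an integer median of $A$ on $I$. For top $I$, let $t_I$ be any of them. For every other $J$,
\begin{equation}\label{eq:rule}
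t_J:=\text{the balanced integer for $J$ that is closest to }t_{\hat J}.
\end{equation}
Put $v=v_I-t_I$ on $Q_I$. On the box of an empty interval, $v=0$.

\paragraph{Assembly} Let $F_0$ be the part of $V+\partial v$ in the open collars. Then
\[
\beta:=\sum_i([\zeta_i]-[p_i])-\partial F_0
\]
is an integer combination of points of $K$ with total weight zero. Match its negative points to its positive points with least Euclidean cost, and let $F_K$ be the sum of the corresponding core paths. By (F3), the chain $F=F_0+F_K$ contains a plan.

\subsection{The length bound}

\begin{theorem}[One plan for all workspaces]\label{thm:main}
There is an absolute constant $C$, and for every $D$ a constant $C_D$, with the following property. For any $N$ and any terminals in $D$ there is a plan $\Gamma$, made of pairwise disjoint smooth arcs, such that
\begin{equation}\label{eq:main}
L_g(\Gamma)\le C_D\exp\Bigl(C\sqrt{\log\min\{N,\nu(g)\}}\Bigr)\,\OPT_g\qquad\text{for every }g\in\G(D).
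\end{equation}
\end{theorem}

\emph{Strategy of the proof.} We fix $g$ and compare $F$ with a nearly optimal plan, which has its own level $m_I$ in each box (Step~1). The excess length of $F$ is controlled by the variation of $t_I-m_I$ (Step~2). Threshold by threshold, this variation is carried by a sparse family of intervals (Step~3). Wherever the two levels disagree, the competitor must change level below a quarter of the interval within $O(\log N)$ generations. By Lemma~\ref{lem:dist}, it cannot do so cheaply (Step~4). Step~5 separates the paths.

\begin{proof}
\emph{Step 1 (levels of the competitor).} By Lemma~\ref{lem:GH} there is a plan $T$ made of standard paths with $L:=L_g(T)\lesssim_D\OPT_g$. Let $\lambda_I$ be the total length of its paths in the interior of $Q_I$, so that $\sum_Iw_I\lambda_I\lesssim L$. A path with an end in $Q_I$ either stays in $Q_I$ or joins that end to $\partial Q_I$. Hence $S_I$ has length at most $\lambda_I$.

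In the open collars we have $T=V+\partial u$. Here $u$ is a signed sum of indicators of rectangles, one for each horizontal leg, extending from that leg up to $y=2$. By general position, $u$ does not jump across the common side of two boxes.

The function $\psi_I=v_I-u$ satisfies $\partial\psi_I=S_I-T$ inside $Q_I$, so its variation there is at most $2\lambda_I$. Let $m_I$ be an integer median of $\psi_I$. By (F2),
\begin{equation}\label{eq:trace}
\int_{\partial Q_I}|\psi_I-m_I|\lesssim\lambda_I .
\end{equation}
On the common side of $Q_J$ and $Q_{\hat J}$, the function $\psi_J-\psi_{\hat J}=v_J-v_{\hat J}$ has median $0$. It therefore differs from $m_J-m_{\hat J}$ by at least $|m_J-m_{\hat J}|$ on half of that side. By \eqref{eq:trace}, $|J|\,|m_J-m_{\hat J}|\lesssim\lambda_J+\lambda_{\hat J}$, and so
\begin{equation}\label{eq:mvar}
\sum_{J\text{ not top}}W_J\,|m_J-m_{\hat J}|\lesssim L .
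\end{equation}

Call $J$ \emph{quiet} if its distance from the abscissa of every terminal in its collar exceeds $|J|$. At most $8N$ intervals of any given length are not quiet. A rectangle of $u$ that meets $Q_J$ has width at most $2|J|$, and its vertical sides lie above terminals. So if $J$ is quiet, then $J$ is empty and $u=0$ on $Q_J$. Thus
\begin{equation}\label{eq:quiet}
A=m_J\quad\text{on every quiet interval }J.
\end{equation}
In the same way, $m_J=A=t_J$ whenever $Q_J$ lies lower than all terminals. All sums below therefore have finitely many nonzero terms.

\emph{Step 2 (reduction to the levels).} Put $e_I=t_I-m_I$. With the convention $e_{\hat I}=0$ for top $I$, define
\[
E_1(e)=\sum_JW_J|e_J-e_{\hat J}|,\qquad E_2(e)=\sum_{I,J\text{ neighbours}}W_I|e_I-e_J| .
\]
Inside $Q_I$ the chain $F_0$ equals $S_I$. On a common side of two boxes its multiplicity is the jump of $v$, which is also the jump of $v-u$. On $Q_I$ we have $v-u=(\psi_I-m_I)-e_I$. Hence \eqref{eq:trace} gives $L_g(F_0)\lesssim L+E_1(e)+E_2(e)$.

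Extend $v-u$ by zero to the core, and let $B$ be the part of $\partial(v-u)$ on $\partial K$. Let $T_K$ be the sum of the core paths of $T$. Then $F_0-(T-T_K)+B=\partial(v-u)$ is closed, so $\beta=\partial(T_K+B)$. By (F3), the Euclidean length of $F_K$ is at most $\pi/2$ times that of $T_K+B$. By \eqref{eq:trace}, the length of $B$ is $\lesssim_D\sum_{I\text{ top}}(\lambda_I+|e_I|)$. Multiplying by $w_K$ and adding the bound for $F_0$, we obtain
\begin{equation}\label{eq:reduction}
L_g(F)\lesssim_DL+E_1(e)+E_2(e).
\end{equation}

\emph{Step 3 (one threshold).} Fix $\tau\in\mathbb Z$ and put
\[
\varepsilon_I=\varepsilon^\tau_I:=\one[t_I\ge\tau]-\one[m_I\ge\tau],
\]
so that $e_I=\sum_\tau\varepsilon_I^\tau$. An interval $J$ that is not top is a \emph{cut} if $\one[m_J\ge\tau]\ne\one[m_{\hat J}\ge\tau]$, and a \emph{switch} if $\one[t_J\ge\tau]\ne\one[t_{\hat J}\ge\tau]$. An interval is \emph{marked} if it is top, rough, a switch, or the parent of a switch. Let
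\[
Z_\tau=\sum_{J\text{ cut}}W_J,\qquad U_\tau=\sum_{I\text{ marked},\ \varepsilon_I\ne0}W_I .
\]
By \eqref{eq:mvar}, $\sum_\tau Z_\tau\lesssim L$. We claim that
\begin{equation}\label{eq:sparse}
E_1(\varepsilon)+E_2(\varepsilon)\lesssim Z_\tau+U_\tau .
\end{equation}

The top terms of $E_1(\varepsilon)$ appear in $U_\tau$. Any other nonzero term comes from a cut or from a switch $J$. In the second case $J$ and $\hat J$ are both marked, and $\varepsilon$ is nonzero on one of them. So $E_1(\varepsilon)\lesssim Z_\tau+U_\tau$.

Call a pair of neighbours $I,J$ \emph{open} if $\varepsilon_I\ne\varepsilon_J$. Give it the weight $|I|\,w(x+j|I|)\asymp W_I$, where $x$ is the common endpoint. Let $H$ be the total weight of the open pairs, so that $E_2(\varepsilon)\lesssim H$. The open pairs with $\varepsilon_I\ne\varepsilon_{\hat I}$ or $\varepsilon_J\ne\varepsilon_{\hat J}$, which include the top ones, contribute $\lesssim E_1(\varepsilon)$.

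For any other open pair, the parents form an open pair with the same endpoint $x$, and they determine the pair $I,J$. Either the weight of $I,J$ is at most $\frac34$ of the weight of the parents, or both $I$ and $J$ are rough. In the second case one of them appears in $U_\tau$. Thus $H\le\frac34H+C(E_1(\varepsilon)+U_\tau)$, which proves \eqref{eq:sparse}.

We also need that switches are sparse. Suppose $t_{\hat J}<\tau\le t_J$. By \eqref{eq:rule}, $t_J$ is the smallest balanced integer for $J$, so $\{A\le\tau-1\}$ fills less than a quarter of $J$. Likewise, if $t_J<\tau\le t_{\hat J}$, then $\{A\ge\tau\}$ fills less than a quarter of $J$. The maximal switches strictly inside a switch $J$ have the opposite direction, so their total length is at most $|J|/3$. Summing over successive generations of switches gives, for every $I$,
\begin{equation}\label{eq:packing}
\sum_{J\subset I,\ J\text{ switch}}|J|\le\tfrac32|I| .
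\end{equation}

\emph{Step 4 (charging the competitor).} Let $n=\lceil\log_2N\rceil+8$ and $n_*=\min\{n,\log_2\nu(g)\}$. Fix a marked $I$ with $\varepsilon_I\ne0$. Since $t_I$ is balanced, at least a quarter of the points $x\in I$ satisfy
\begin{equation}\label{eq:disagree}
\one[A(x)\ge\tau]=\one[t_I\ge\tau]\ne\one[m_I\ge\tau].
\end{equation}
From these points we remove three sets:
\begin{itemize}[leftmargin=*,itemsep=2pt,topsep=3pt]
\item the exceptional set of Lemma~\ref{lem:dist}, of measure at most $|I|/16$;
\item the intervals of length $2^{-n}|I|$ that are not quiet, of measure at most $8N2^{-n}|I|\le|I|/32$;
\item the points lying in more than $144$ subintervals of $I$ that are switches or parents of switches. By \eqref{eq:packing} these subintervals have total length at most $\frac92|I|$, so this set has measure at most $|I|/32$.
\end{itemize}
A set $X_I$ of measure at least $|I|/8$ remains. For $x\in X_I$, the family $\mathcal D_n(I,x)$ contains at most $Cn_*$ marked intervals. Its smallest member is quiet, so by \eqref{eq:quiet} and \eqref{eq:disagree} it contains a cut $J(I,x)$. Moreover $w_I\le e^{C\sqrt{n_*}}w_{J(I,x)}$.

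Now fix a cut $J$ and $x\in J$, and consider all $I$ as above with $x\in X_I$ and $J(I,x)=J$. If $I_0$ is the largest of them, they all belong to $\mathcal D_n(I_0,x)$. They are all marked, so there are at most $Cn_*$ of them. Consequently
\[
U_\tau\le8\sum_I\int_{X_I}w_I\,dx\lesssim n_*e^{C\sqrt{n_*}}\sum_{J\text{ cut}}\int_Jw_J\,dx=n_*e^{C\sqrt{n_*}}Z_\tau .
\]
Insert this in \eqref{eq:sparse} and sum over $\tau$. Since $E_1$ and $E_2$ are subadditive, \eqref{eq:reduction} gives
\[
L_g(F)\lesssim_Dn_*e^{C\sqrt{n_*}}\,\OPT_g .
\]
As $n_*\le\log_2\min\{N,\nu(g)\}+9$, the plan contained in $F$ satisfies \eqref{eq:main} with larger constants.

\emph{Step 5 (disjoint arcs).} Perturb this plan so that its paths have only finitely many intersections, all of them transversal double points away from the terminals. Resolve each crossing according to the orientations, delete the closed loops, and round the corners. The result consists of $N$ disjoint smooth arcs, each from a start to a different goal. By Remark~\ref{rem:small}, this can be done while adding at most $\OPT_g$ to the length, for all $g$ at once.
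\end{proof}

For polygonal workspaces the bound does not depend on $N$, so it passes to continuous distributions of robots. Let $d_g(a,b)$ be the infimum of $L_g$ over the paths in $D$ from $a$ to $b$.

\begin{corollary}[Optimal transport]
Any two compactly supported probability measures in $D$ have a coupling whose transport cost for $d_g$ is within a factor $C_D\exp(C\sqrt{\log\nu(g)})$ of the minimum, simultaneously for all $g\in\G(D)$ with polygonal image.
\end{corollary}
\begin{proof}
Approximate the two measures weakly by uniform measures on $N$ starts and $N$ goals, all distinct and in a fixed compact subset of $D$. A subsequence of the couplings given by Theorem~\ref{thm:main} converges weakly. Each $d_g$ is a continuous metric, so both the cost and the minimum pass to the limit.
\end{proof}

\begin{remark}[Dependence on $D$]
Even for $N=1$, the constant cannot be independent of $D$. Take $D=\{1-\epsilon<|z|<1\}$, terminals $\pm j(1-\epsilon/2)$, and $g_\pm(z)=1/(z\mp(1+\epsilon))$. Every path meets the real axis within $2\epsilon$ of the pole of one of these maps. For that map its length is at least $1/(2\epsilon)-1$, while the opposite half-circle has length at most $\pi$.
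\end{remark}

\section{Sharpness}\label{sec:lower}

We split a circle into arcs of two colors, and build two maps that each compress one color. The next lemma, a form of Zygmund's criterion \cite{Zygmund}, keeps both maps injective.

\begin{lemma}\label{lem:bloch}
Let $\varphi$ be real, continuous and $2\pi$-periodic, with $|\varphi(x+2\pi2^{-s})-\varphi(x)|\le2\pi$ for all $x$ and all integers $s\ge0$. Then
\[
H(z)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{jx}+z}{e^{jx}-z}\,\varphi(x)\,dx
\]
satisfies $(1-|z|^2)|H'(z)|\le B_0$ in the unit disk, for an absolute constant $B_0$.
\end{lemma}
\begin{proof}
By rotation, let $z$ be real with $2^{-s-1}<1-z\le2^{-s}$. Then $H'(z)=\int\kappa\varphi$, where $\kappa(x)=e^{jx}/(\pi(e^{jx}-z)^2)$. This kernel satisfies
\[
\textstyle\int\kappa=0,\qquad|\kappa(x)|\lesssim(2^{-s}+|x|)^{-2},\qquad\int|\kappa'|\lesssim4^s .
\]
Let $\varphi_t$ be obtained by averaging $\varphi$ over each of the $2^t$ dyadic arcs of generation $t$. The difference $\varphi_{t+1}-\varphi_t$ is bounded by $\pi$ and has mean zero on each of these arcs. So its integral against $\kappa$ is $\lesssim2^{-t}4^s$, and the sum over $t\ge s$ is $\lesssim2^s$.

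A shift by $q$ arcs of generation $s$ is a composition of at most $1+\log_2q$ dyadic shifts. Hence $|\varphi_s(x)-\varphi_s(0)|\lesssim\log(2+2^s|x|)$, and $|\int\kappa\varphi_s|\lesssim2^s$ as well.
\end{proof}

We use Becker's theorem \cite{Becker} in the following form. If $g'=e^h$ in the unit disk and $(1-|z|^2)|h'(z)|\le\frac34$, then $g$ is injective and extends to a quasiconformal homeomorphism of the plane.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that:
\begin{enumerate}[leftmargin=*,itemsep=2pt,topsep=3pt]
\item For every $D$ and $N$ there are terminals and two maps $g_+,g_-\in\G(D)$ such that every plan $\Gamma$ satisfies
\[
L_g(\Gamma)\ge c\exp\bigl(c\sqrt{\log N}\bigr)\,\OPT_g\qquad\text{for }g=g_+\text{ or }g=g_- .
\]
\item If $D$ is the unit disk and $\nu\ge3$, the same holds with $\log\min\{N,\nu\}$ in place of $\log N$, and with both $g_\pm(D)$ simple polygons with at most $\nu$ vertices.
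\end{enumerate}
\end{theorem}
\begin{proof}
Put $\nu=\infty$ in item~1, and let $n=\lfloor\frac13\log_2\min\{N,\nu\}\rfloor$. Since $L_g(\Gamma)\ge\OPT_g$ always, we may assume that $n$ exceeds a large absolute constant. In item~2 let $r=1-4^{-n}$. In item~1 take $r\in[1-4^{-n},1)$ such that the circle $|z|=r$ lies in $D$.

\emph{Step 1 (two maps).} Let
\[
S(x)=\sum_{s=1}^n\cos(2^sx),\qquad S_\pm=\max\{\pm S,0\}.
\]
The mean of $S^2$ is $n/2$. The mean of $S^4$ is at most that of $|\sum_se^{j2^sx}|^4$, which is $2n^2-n$. By H\"older's inequality, the mean of $|S|$ is at least $\sqrt n/4$. So $S_+$ and $S_-$ have a common mean $\mu\ge\sqrt n/8$.

A shift by $2\pi2^{-t}$ fixes the terms of $S$ with $s\ge t$, and changes the others by at most $\sum_{s<t}2\pi2^{s-t}\le2\pi$ in total. Lemma~\ref{lem:bloch} therefore applies to $S_\pm-\mu$, and gives functions $H_\pm$ with $H_\pm(0)=0$. Set
\[
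h_\pm(z)=\frac{H_\pm(rz)}{2B_0},\qquad g_\pm(z)=\int_0^ze^{h_\pm}.
\]
Then $(1-|z|^2)|h_\pm'|\le\frac12$. So $g_\pm$ is injective on the whole unit disk, and $g_\pm'(0)=1$.

The function $S_\pm$ is $2^{n+1}$-Lipschitz, so its Poisson integral at radius $r^2$ differs from it by $\lesssim2^n\sqrt{1-r}\le1$. Hence, with $\epsilon=e^{-\mu/(2B_0)}\le e^{-c\sqrt n}$,
\begin{equation}\label{eq:compress}
|g_+'(re^{jx})|\lesssim\epsilon\ \text{ where }S(x)\le0,\qquad|g_-'(re^{jx})|\lesssim\epsilon\ \text{ where }S(x)\ge0 .
\end{equation}

\emph{Step 2 (terminals).} The function $S$ changes sign at most $2^{n+1}\le2N$ times. Place a start at $re^{jx}$ wherever it passes from positive to negative, and a goal wherever it passes from negative to positive. Let $\Gamma_+$ move every robot counterclockwise along $|z|=r$ to the next goal, and let $\Gamma_-$ move every robot clockwise. If fewer than $N$ pairs have been placed, add the missing ones as very close pairs, joined by the same short segments in both plans. By \eqref{eq:compress},
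\[
\OPT_{g_\pm}\le L_{g_\pm}(\Gamma_\pm)\lesssim\epsilon .
\]

\emph{Step 3 (winding numbers).} Let $\Gamma$ be any plan. Each of $\Gamma-\Gamma_+$ and $\Gamma-\Gamma_-$ is a sum of closed curves. Since $\Gamma_+-\Gamma_-$ is the circle $|z|=r$, their winding numbers differ by $1$ at almost every point of $|z|<\frac12$. So for one of the two signs, $\Gamma-\Gamma_\pm$ has nonzero winding number on a subset of that disk of area at least $\pi/8$.

The map $g_\pm$ preserves winding numbers, and by Koebe's theorem it sends this subset to a set of area $\gtrsim1$. A closed curve of length $\lambda$ has zero winding number outside a disk of radius $\lambda/2$. Therefore
\[
L_{g_\pm}(\Gamma)+L_{g_\pm}(\Gamma_\pm)\gtrsim1 .
\]
For large $n$ this gives $L_{g_\pm}(\Gamma)\gtrsim1\gtrsim\OPT_{g_\pm}/\epsilon$, which proves item~1.

\emph{Step 4 (polygons).} For $h=h_\pm$ let $\varrho(x)=\Re(1+e^{jx}h'(e^{jx}))$. Then $\varrho$ has mean $1$ and $|\varrho|\lesssim4^n$. The Schwarz integral formula for $1+zh'(z)$ gives
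\[
h'(z)=\frac1\pi\int_{-\pi}^\pi\frac{\varrho(x)\,dx}{e^{jx}-z}.
\]
Divide the unit circle into $\nu$ equal arcs with initial points $z_l$. Let $\beta_l$ be the integral of $\varrho/\pi$ over the $l$-th arc, and put $\tilde h(z)=-\sum_l\beta_l\log(1-z/z_l)$. Since $\nu\ge8^n$,
\[
|\tilde h'(z)-h'(z)|\le\frac{2\max|\varrho|}{\nu}\int_{-\pi}^\pi\frac{dx}{|e^{jx}-z|^2}\lesssim\frac{2^{-n}}{1-|z|^2}.
\]
For large $n$ it follows that $(1-|z|^2)|\tilde h'|\le\frac34$, and that $|\tilde h-h|\le1$ on $|z|\le r$.

We have $\sum_l\beta_l=2$ and $|\beta_l|<1$, so $\tilde g=\int_0^ze^{\tilde h}$ is a bounded Schwarz--Christoffel map. By Becker's theorem it is injective, and its image is a simple polygon with at most $\nu$ vertices. The two maps $\tilde g_\pm$ satisfy \eqref{eq:compress} and $\tilde g_\pm'(0)=1$, so Steps~2 and~3 apply to them.
\end{proof}

Randomization does not avoid the bound. For a random plan, one of the two maps is bad with probability at least $\frac12$, so the expected length obeys the same estimate with half the constant.

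\section{Realization as a root locus}\label{sec:locus}

In \cite{FPL} the robots are roots of $1+ke^{j\theta}R(z)=0$ for a fixed phase $\theta$, and the common gain $k$ runs from $0$ to $\infty$. Their function $R$ is
\[
R_0(z)=\prod_{i=1}^N\frac{z-\zeta_i}{z-p_i}
\]
times a factor without zeros or poles in $\overline D$. A different choice of this factor reproduces the plan of Theorem~\ref{thm:main}.

\begin{proposition}[Compensated root locus]\label{prop:locus}
Let $\Gamma$ be a plan made of disjoint smooth arcs. There is a polynomial $P$ without zeros in $\overline D$ such that, for $R=PR_0$, the $N$ roots of $1+kR=0$ issuing from the starts remain simple for $0<k<\infty$. They trace a plan $\Gamma'$ of disjoint arcs in $D$, and $L_g(\Gamma')\le2L_g(\Gamma)$ for all $g\in\G(D)$.
\end{proposition}
\begin{proof}
By Remark~\ref{rem:small}, we may replace the arcs by $C^1$-close polynomial embeddings $\gamma_i:[0,1]\to D$ with the same ends. These are injective and holomorphic near a thin closed rectangle $U$ containing $[0,1]$ in its interior, and the sets $\gamma_i(U)\subset D$ are disjoint. The function $(s-1)/(sR_0(\gamma_i(s)))$ is holomorphic and has no zeros near $U$, so it equals $e^{h_i(s)}$ for some holomorphic $h_i$.

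The set $\bigcup_i\gamma_i(U)$ has connected complement. By Runge's theorem, one polynomial $q$ approximates $h_i\circ\gamma_i^{-1}$ on $\gamma_i(U)$ for every $i$. Take $P=(1+q/M)^M$ with a large integer $M>\max_{\overline D}|q|$. Then
\[
R(\gamma_i(s))=\eta_i(s)\,\frac{s-1}{s},
\]
with $\eta_i$ as close to $1$ on $U$ as we wish. In the coordinate $s$, the equation $1+kR=0$ reads
\[
\phi_i(s):=\frac{s}{s+\eta_i(s)(1-s)}=\frac{k}{1+k}.
\]
The map $\phi_i$ fixes $0$ and $1$, and is uniformly close to the identity on $U$. So it has a holomorphic inverse near $[0,1]$ that is $C^1$-close to the identity. The roots $\gamma_i(\phi_i^{-1}(k/(1+k)))$ are therefore simple, and they trace arcs $C^1$-close to the $\gamma_i$. Remark~\ref{rem:small} gives the length bound.
\end{proof}

Along these branches $\arg R$ is constant and $-\log|R|=\log k$. The robots thus follow the gradient of a harmonic potential, and with the gain as a clock they leave and arrive together. However, the locus may have further branches that meet $\partial D$ and carry no robot. An \emph{admissible} phase in \cite{FPL} is one whose whole locus avoids $\partial D$ and the critical points of $R$ in $D$. The next example shows that admissibility is incompatible with \eqref{eq:main}, whatever the compensator.

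\begin{example}[A reflex corner]\label{ex:corner}
Identify the disk with the upper half-plane. Let $g$ map it onto a fixed simple polygon with an angle $\alpha\pi$ at $g(0)$, where $1<\alpha<2$. Constants here may depend on $g$. For large $N$ put $\epsilon=N^{-2}$, and cluster the starts tightly at $\epsilon(-1+j)$ and the goals at $\epsilon(1+j)$. Then $\OPT_g=O(N\epsilon^\alpha)$.

Let $R$ be meromorphic near the closed disk, with exactly these poles and zeros in it, all simple, and let $\theta$ be admissible. The function $R_1(\xi)=R_0(\xi)\overline{R_0(\bar\xi)}$, formed in the half-plane coordinate, is positive on the boundary. So on the boundary the harmonic function $\arg(R/R_1)$ omits a residue class modulo $2\pi$. By the maximum principle, its oscillation is less than $2\pi$.

For $N\epsilon/10\le y\le N\epsilon$, a branch of $\arg R_1(jy)$ equals $4N\epsilon/y+o(1)$, and so varies by more than $4\pi$. The locus must therefore meet this segment. By \cite[Theorem~1]{FPL}, the locus in the domain consists of the robot paths, so one of them has length at least a constant times $(N\epsilon)^\alpha$. The loss is at least of order $N^{\alpha-1}$, which is $\sqrt N$ for an L-shaped room.
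\end{example}

\section{Computational procedure}\label{sec:procedure}

Algorithm~\ref{alg} collects the steps of Section~\ref{subsec:construction}. Its output satisfies \eqref{eq:main}. Disjointness is then obtained by the local resolution of crossings in Step~5 of the proof.

\begin{algorithm}[ht]
\caption{Workspace-independent planning}\label{alg}
\begin{algorithmic}[1]
\Require Circular domain $D$ and terminals in general position
\State List the top intervals, the non-empty intervals and the children of the latter
\State In each listed box compute $S_I$ and $v_I$, normalizing from the top down
\State Read off $A$ on the maximal empty intervals
\State Choose the levels $t_I$ from the top down by \eqref{eq:rule}, and form $F_0$
\State Solve the assignment problem for $\beta$ in the core, and form $F_K$
\State Split $F_0+F_K$ into paths and closed curves, and discard the closed curves
\Ensure An assignment and $N$ piecewise smooth paths in $D$
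\end{algorithmic}
\end{algorithm}

Let $\delta$ be the least distance from a terminal to $\partial D$. Non-empty intervals occur in $d\lesssim_D1+\log(1/\delta)$ generations, so there are at most $2Nd$ of them. Each $S_I$ is the solution of an assignment problem of size $O(N)$, and $v_I$ is read from an arrangement of $O(N)$ segments. The oscillation of $v_I$ is $O(N)$, so all values and multiplicities are $O(Nd)$. For fixed $D$, the number of operations on real numbers, elementary functions included, is therefore polynomial in $N$ and $\log(1/\delta)$.

\section{Conclusions}\label{sec:conclusions}

For a fixed circular domain, planning for $N$ interchangeable point robots from the conformal data alone costs a factor $\exp(\Theta(\sqrt{\log N}))$ in total length, in the worst case over its conformal images. In a polygonal workspace the loss stops growing once the number of robots exceeds the number of vertices. One explicit plan attains both bounds, and it can be executed as a root-locus motion.

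The results concern length only. The paths are disjoint, but no clearance is guaranteed, the constants have not been optimized, and the procedure has not been tested numerically. It remains open to bound the degree of the compensator, to combine the length bound with clearance for robots of positive radius, and to find the best constant in the exponent.

\end{document}
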